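\documentclass[twoside,11pt]{article}

\usepackage{amssymb,latexsym,amsfonts,amsmath,url}

\newcommand{\cP}{{\cal P}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cN}{{\cal N}}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{{\rm vol}}
\newcommand{\dist}{{\rm dist}}

\newtheorem{Postulate}{Postulate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Occam's Razor for Causal Orders:\\ How Well Must an Exponential Model Fit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second order exponential models infer causal directions by asking which order of the variables makes the conditional densities simple. The existing justification of this rule requires an exact fit, and it was left open how good an approximate fit has to be. We show that the answer lies in the {\it ratio} of the misfits of two orders, measured by Kullback-Leibler distance.

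Assume that there are no hidden common causes, that the domains are compact and that the joint log-density is bounded. The true mechanisms are otherwise arbitrary, except that their linear terms are chosen at random from a bounded density on a cube. Then the probability that some order has less than $t$ times the misfit of the causal order is at most $Ct^a$. This holds for any number of variables and for exponential models of any order. The constants $C,a>0$ are not explicit. They depend on the domains, the model class and the bounds, but not on the mechanisms. In particular, almost surely no factorization has lower polynomial order than the causal one. The proof continues a fit analytically from small perturbations to hard interventions.

For one binary and one unbounded real variable, with a random bias of the binary one, we obtain the bound $C\sqrt t$ for total variation distances. The exponent is optimal when the binary variable is the cause. When it is the effect, we need the two classes to overlap.
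\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to Markov equivalence \cite{Spirtes,Pearl}. Many methods therefore look at the shape of the factors in
\[
p(x_1,\dots,x_n)=\prod_{j=1}^n p(x_j|pa_j)
\]
and prefer the graph for which these factors are simple. Linear non-Gaussian models \cite{Shimizu} and additive noise models \cite{Hoyer} are well-known instances. Janzing, Sun and Sch\"olkopf \cite{JSS}, following \cite{Sun}, call a conditional simple if it is the normalized exponential of a polynomial of degree two. Such {\it second order models} are defined for discrete, continuous and angular variables alike. One fits them for every order of the variables and keeps the order with the best likelihood.

Two questions are raised in \cite{JSS}. The first is why simplicity should be expected of the {\it causal} conditionals and not of some other factorization. For one binary and one real variable, that paper gives an answer based on the independence of mechanisms \cite{Lemeire,JS}: an exact second order model in the anticausal direction requires the true mechanisms to be tuned to each other. The second question is left open there. Real data never fit exactly, so how close must the fit be before the conclusion is justified?

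Later identifiability theory does not settle this, because it assumes that the true mechanisms belong to the model class. Recent examples are the results for mixed ordinal and exponential family variables in \cite{Mishra} and the finite-sample guarantees for generalized linear models in \cite{Deng}. Bayesian model selection \cite{Dhir} evaluates errors with respect to a prior on entire mechanisms. The work closest to ours is that of Janzing and Steudel \cite{Steudel}. For two real variables that admit an additive noise model, exactly or approximately, they bound from below the algorithmic information shared by the two factors of the opposite factorization. Our way of formalizing genericity is in the tradition of the measure-zero argument for faithfulness \cite{Meek}, its quantitative version \cite{Uhler}, and the use of random group transformations in \cite{Besserve}.

To see what form an answer can take, let a binary variable $X$ cause a real variable $Y$, and suppose that an adversary wants $Y\rightarrow X$ to look simple. The adversary chooses $p(y|x)$, and afterwards nature chooses $p(x)$ at random. One option is to let $p(y|x=0)$ and $p(y|x=1)$ be the two halves of a Gaussian. Then $X\rightarrow Y$ fits badly, while $Y\rightarrow X$ fits well only if $p(x=1)$ happens to be near $1/2$. Another option is to take two Gaussians with almost the same mean. Then $Y\rightarrow X$ fits extremely well for every $p(x)$, but so does $X\rightarrow Y$. A small misfit is thus no evidence by itself. What the adversary fails to achieve in both cases, except by luck, is a misfit that is small {\it relative to that of the true direction}.

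Our main result, Theorem~\ref{Main}, says that on compact domains and with bounded log-densities no choice of mechanisms achieves this. It holds for any number of variables and at every level of the hierarchy of exponential models \cite{Amari}. If the linear terms of the mechanisms are random, then
\[
\Pr\big(\hbox{best misfit of any order}<t\cdot\hbox{misfit of the causal order}\big)\leq Ct^a\,.
\]
No functional form is assumed for the true mechanisms. This answers the second question, and the limit $t\to0$ answers the first. To our knowledge, it is the first error bound for the method of \cite{JSS} that remains valid when the model is wrong.

The reason behind the theorem is that a random linear term acts as a weak intervention. A fit that survives sufficiently many weak interventions extends, by analyticity, to strong ones. Hard interventions isolate the interactions of each true mechanism, which must therefore be simple as well. The main work is to preserve the {\it size} of the error, up to a factor, along this route.

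Section~\ref{Rule} defines the setting and a test that does not require knowing $C$ and $a$. Section~\ref{Special} treats the binary and real pair of \cite{JSS} with an explicit exponent. Section~\ref{General} proves the general theorem and derives versions for finite samples and for algorithmic information.

\section{Causal inference using ratios of misfits}
\label{Rule}

Let $X_j$ take values in a compact set $T_j\subset\R^{d_j}$, and let $\mu_j$ be a probability measure with support $T_j$. Finite sets, intervals and circles with their uniform measures are examples. Put $T:=\prod_jT_j$ and $d:=\sum_jd_j$. Densities refer to $\mu:=\bigotimes_j\mu_j$. For $A\subset[n]:=\{1,\dots,n\}$, the marginal density of $x_A$ is denoted by $p_A$.

We fix a finite-dimensional space $V$ of continuous functions on $T$ with two properties. It contains the affine functions, and fixing a variable at any of its values maps $V$ into itself. The subspace of functions that depend only on $x_A$ is called $V_A$. The main example is the space of polynomials of degree at most $k\geq1$.

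A {\it prefix} of an order $\pi$ of the variables is a non-empty initial segment $A$. We write $\ell=\ell(A)$ for its last element. The class $\cP_\pi$ consists of the densities such that, for every prefix,
\begin{equation}\label{Model}
p(x_\ell|x_{A\setminus\ell})=\exp\big(v_A(x_A)-z_A(x_{A\setminus\ell})\big)\quad\hbox{with }v_A\in V_A\,,
\end{equation}
where $z_A$ normalizes. For $k=2$ these are the models of \cite{JSS}. The {\it misfit} of $\pi$ and the {\it misfit ratio} of an order $\tau$ are
\[
\Delta_\pi(p):=\inf_{q\in\cP_\pi}{\rm KL}(p\|q)\,,\qquad
\rho_\tau(p):=\frac{\min_\pi\Delta_\pi(p)}{\Delta_\tau(p)}\,,
\]
with $\rho_\tau(p):=1$ if $\Delta_\tau(p)=0$. The misfit is the optimal expected negative log-likelihood minus the entropy of $p$. The entropy cancels in the likelihood differences used in \cite{JSS}, but it does not cancel in the ratio.

For $\alpha=(\alpha_1,\dots,\alpha_n)\in\R^d$ we define the {\it tilt} of $p$ along $\tau$ by
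\begin{equation}\label{Tilt}
(\Phi^\tau_\alpha p)(x):=\prod_{j=1}^n\frac{p(x_j|pa_j)\,e^{\langle\alpha_j,x_j\rangle}}{\int p(\xi|pa_j)\,e^{\langle\alpha_j,\xi\rangle}\,d\mu_j(\xi)}\,,
\end{equation}
where $pa_j$ denotes the values of the predecessors of $j$ in $\tau$. For a binary variable, this adds a constant to its log-odds. Tilting creates no new arrows, and $\Phi^\tau_\alpha\Phi^\tau_{\alpha'}=\Phi^\tau_{\alpha+\alpha'}$.

\begin{Postulate}[untuned linear terms]\label{Post}${}$\\
There are no hidden common causes, and $\tau$ is an order compatible with the true causal graph. The observed density is $p=\Phi^\tau_\alpha p^0$. Here $p^0$ is fixed, and $\alpha$ is drawn from a density on $[-R,R]^d$ that is bounded by $M$.
\end{Postulate}

The density $p^0$ may be chosen adversarially. Only $d$ numbers are random, so this is a weak form of the independence of mechanisms. It leads to the following rule.

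\vspace{0.3cm}
\noindent
{\bf Causal inference by misfit ratios}
\begin{enumerate}
\item Compute the misfit $\Delta_\pi(p)$ of every order.
\item For a candidate order $\tau$, find out how often tilting its conditionals gives a ratio as small as the observed one:
\[
\nu_\tau(p):=\vol\big\{u\in[-2R,2R]^d\ :\ \rho_\tau(\Phi^\tau_up)\leq\rho_\tau(p)\big\}\,.
\]
\item Reject $\tau$ at level $\eta$ if $M\nu_\tau(p)\leq\eta$.
\end{enumerate}

\begin{Proposition}\label{Valid}
Under Postulate~\ref{Post}, with $p^0$ of finite entropy, the rule rejects the causal order with probability at most $\eta$.
\end{Proposition}

\noindent
Proof: Put $B:=[-R,R]^d$, $f(\alpha):=\rho_\tau(\Phi^\tau_\alpha p^0)$ and $g(\alpha):=\vol\{\alpha'\in B:f(\alpha')\leq f(\alpha)\}$. The group property gives $g(\alpha)\leq\nu_\tau(\Phi^\tau_\alpha p^0)$ for $\alpha\in B$. As for any distribution function, $\vol\{\alpha\in B:g(\alpha)\leq\xi\}\leq\xi$. Take $\xi=\eta/M$. $\Box$

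\vspace{0.3cm}
This is the usual argument for tests based on a group of transformations, and it would work for any statistic. It leaves open whether $\nu_\tau$ is ever small. The substance of this paper is that a small ratio {\it forces} it to be small.

\section{A special case: one binary and one real variable}
\label{Special}

Let $X\in\{0,1\}$ and $Y\in\R$. Since $\R$ is not compact, this case needs its own treatment. Write $\sigma(a):=1/(1+e^{-a})$ and $\Lambda(a):=\log(1+e^a)$. Let $\phi$ be the standard normal density and $\cN$ the set of all Gaussians.

The second order class $\cP_\rightarrow$ for $X\rightarrow Y$ consists of the laws under which $Y$, given $X=0$ and given $X=1$, is Gaussian with the same variance. In the class $\cP_\leftarrow$ for $Y\rightarrow X$, the variable $Y$ is Gaussian and $P(X=1|y)=\sigma(wy+c)$. We denote the total variation distances to these classes by $\delta_\rightarrow$ and $\delta_\leftarrow$. Only the bias of the binary variable will be random.

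\begin{Theorem}[binary and real variable]\label{Pair}${}$\\
Let $b$ have a density on $[-2,2]$ that is bounded by $M$, and let $t>0$.
\begin{enumerate}
\item[(a)] Let $X$ cause $Y$ through an arbitrary Markov kernel, with $P_b(X=1)=\sigma(b)$. Then, with an absolute constant $C$,
\[
\Pr\big(\delta_\leftarrow(P_b)<t\,\delta_\rightarrow(P_b)\big)\leq CM\sqrt t\,.
\]
\item[(b)] Let $Y$ have an arbitrary law and cause $X$ through $P_b(X=1|y)=\sigma(b+f(y))$, where $f$ is measurable. Assume that the Bayes error for predicting $X$ from $Y$ under $P_0$ is at least $\kappa>0$. Then, with a constant that depends only on $\kappa$,
\[
\Pr\big(\delta_\rightarrow(P_b)<t\,\delta_\leftarrow(P_b)\big)\leq C_\kappa M\sqrt t\,.
\]
\item[(c)] The exponent in (a) is optimal. For uniform $b$ and every small $t$, there is a kernel for which the probability is at least $\sqrt t/C$.
\end{enumerate}
\end{Theorem}

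Both directions lead to the same family of densities,
\[
r_{w,c,c'}(y)\ \propto\ \phi(y)\,\frac{1+e^{wy+c}}{1+e^{wy+c'}}\,.
\]
The following lemma, proved in the appendix, says that they are rarely close to a Gaussian.

\begin{Lemma}\label{NonGauss}
For every $R_0$ there is a constant $C$ with the following property. Let $w>0$ and $|c|\leq R_0(1+w)$. Let $r_u$ denote either $r_{w,c+u,c}$ or $r_{w,c,c+u}$. Then, for all $\xi>0$,
\[
\vol\big\{u\in[-4,4]\ :\ \dist(r_u,\cN)\leq\xi\min(w^3,1)\big\}\leq C\sqrt\xi\,.
\]
\end{Lemma}

\noindent
Proof of Theorem~\ref{Pair}: Implied constants are absolute in (a) and depend on $\kappa$ in (b). Since $M\geq1/4$, we may assume that $t$ is small.

Let $\Psi_u$ add $u$ to the bias of $X$. In (a) it multiplies the joint law by $e^{ux}$ and normalizes. In (b) it acts for each $y$ on the pair of densities $(a_0,a_1)$ of $(X=0,y)$ and $(X=1,y)$ by
\[
(a_0,a_1)\mapsto\frac{a_0+a_1}{a_0+e^ua_1}\,(a_0,e^ua_1)\,.
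\]
This map has bounded derivatives on the positive quadrant. Hence, in both cases, $\Psi_u$ is Lipschitz in total variation, uniformly for $|u|\leq4$. It also preserves the class of the true direction. The distance of $P_b$ from that class is therefore comparable to its value $\delta$ at $b=0$.

Let $E$ be the set of $b$ in the event under consideration, and assume that it is non-empty. Then $\delta>0$. Choose $b_0\in E$ and a law $Q$ in the class of the wrong direction at distance $O(t\delta)$ from $P_{b_0}$. Both classes are invariant under affine changes of $Y$. So we may assume, for some $w\geq0$, that
\[
\hbox{(a)}\quad Q(x,y)=\phi(y)\,e^{x(wy+c)-\Lambda(wy+c)}\,,\qquad
\hbox{(b)}\quad Q(x,y)\propto\phi(y)\,e^{x(wy+c)}\,.
\]
In (a), $Q(X=1)$ lies in $[0.1,0.9]$, which implies $|c|\leq3(1+w)$. In (b), the Bayes error of $Q$ is at least $\kappa/10$. This bounds $w$ and the odds $e^{c+w^2/2}$ of $X$ from above and the odds from below, so it also bounds $|c|$.

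The distance of $Q$ from the class of the true direction is $O(\omega)$, where $\omega:=\min(w^3,1)$. For $w>1$ this is trivial. For $w\leq1$, replace $\Lambda(wy+c)$ by its Taylor polynomial of degree two in $wy$. In (a) we do this in the formula for $Q$, and in (b) in the marginal $Q(y)\propto\phi(y)e^{\Lambda(wy+c)}$, keeping $Q(x|y)$. The result is a multiple of a member of the true class. The exponent changes by $O(w^3|y|^3)$, and both functions are $O(\phi(y)e^{2|y|+y^2/8})$, which proves the claim.

It follows that $\delta=O(t\delta+\omega)$. Hence $\delta=O(\omega)$ and $w>0$. For $b\in E$ and $u:=b-b_0$, the law $\Psi_uQ$ is within $O(t\omega)$ of $P_b$, and thus within $O(t\omega)$ of the wrong class. In (a), the $Y$-marginal of $\Psi_uQ$ is $r_{w,c+u,c}$. In (b), its conditional given $X=0$ is $r_{w,c,c+u}$, and this event has probability bounded below. In either case the density is within $O(t\omega)$ of a Gaussian. Lemma~\ref{NonGauss} gives $\vol(E)=O(\sqrt t)$, which proves (a) and (b).

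For (c), take $Q$ as in (a), with small $w$ and $c=\log(2+\sqrt3)<2$. Then $\sigma'''(c)=0$ and $\sigma''(c)\neq0$. Use $Q(y|x)$ as the kernel. Then $P_b=\Psi_{b-b_0}Q$, where $b_0\to c$ as $w\to0$. The conditional of $X$ given $Y$ is logistic for every $b$. Expansion (\ref{Expand}) in the appendix therefore gives
\[
\delta_\leftarrow(\Psi_uQ)\leq\dist(r_{w,c+u,c},\cN)=O(w^3u^2+w^4)\,.
\]
On the other hand, $Q(y|x=0)\propto\phi(y)e^{-\Lambda(wy+c)}$ has distance at least $w^3/C$ from $\cN$ by (\ref{Gamma}). Thus $\delta_\rightarrow(\Psi_uQ)\geq w^3/C'$. The ratio is $O(u^2+w)$. It is below $t$ if $w$ is a small multiple of $t$ and $|u|$ is at most a small multiple of $\sqrt t$. $\Box$

\vspace{0.3cm}
The proof also shows the scale at which a fit becomes informative. A model with a small standardized coupling $w$ is within $O(w^3)$ of the opposite class. For the ratio to be small, the distance of the data from this model has to be small compared with $w^3$.

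\section{Justification for any number of variables}
\label{General}

\subsection{The main theorem}

We return to the setting of Section~\ref{Rule}. Let $\cD_\lambda$ be the set of densities with $|\log p|\leq\lambda$. No continuity is required.

\begin{Theorem}[the causal order is rarely outperformed by a large factor]\label{Main}${}$\\
There are constants $C,a>0$, depending only on $T,\mu,V,\lambda$ and $R$, such that the following holds. Under Postulate~\ref{Post}, for every $p^0\in\cD_\lambda$ and every $t>0$,
\[
\Pr\Big(\min_\pi\Delta_\pi(p)<t\,\Delta_\tau(p)\Big)\leq CMt^a\,.
\]
\end{Theorem}

Thus the orders whose misfit is at most $1/t$ times the best one form a confidence set for the causal order, with error probability at most $CMt^a$. Applying the theorem with $p^0=p$ and $\alpha$ uniform on $[-2R,2R]^d$ gives, with adjusted constants,
\[
\nu_\tau(p)\leq C\rho_\tau(p)^a\qquad\hbox{for all }p\in\cD_\lambda\hbox{ and all orders }\tau\,.
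\]
So the rule of Section~\ref{Rule} rejects every order with a sufficiently small ratio.

The proof uses three lemmas. We number the variables so that $\tau=(1,\dots,n)$ and write $\Phi_\alpha$ for $\Phi^\tau_\alpha$. Norms without a subscript are $L^2(\mu)$ norms. The signs $\lesssim$ and $\asymp$ hide constants that depend only on $T,\mu,V,\lambda$ and $R$.

\subsection{Misfits as distances in Hilbert space}

For a prefix $A$ of $\pi$ with last element $\ell$, and a function $f$ of $x_A$, put $\bar f:=f-\int f\,d\mu_\ell$. Let $W_A:=\{\bar v:v\in V_A\}$, and let $Q_Af$ be $\bar f$ minus its orthogonal projection onto $W_A$. Then
\begin{equation}\label{Kernel}
Q_Af=0\quad\Longleftrightarrow\quad f\in V_A+\{\hbox{functions that do not depend on }x_\ell\}\,.
\end{equation}
If $f$ is continuous, the decomposition on the right holds everywhere, because $\mu$ has full support. We collect the residuals of all prefixes into one vector,
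\[
F_\pi(p):=\big(Q_A\log p_A\big)_A\,.
\]
We parameterize $\cP_\pi$ by $\theta=(w_A)_A$ in the finite-dimensional space $\prod_AW_A$. The density $q_\theta$ is obtained by putting $v_A=w_A$ in (\ref{Model}).

Two observations will be used repeatedly. First, marginals of members of $\cD_\lambda$ are bounded above and below. Products, quotients, logarithms and partial integrals of such functions are Lipschitz operations in $L^2$. Hence $F_\pi$ is Lipschitz on $\cD_\lambda$. For $\alpha$ in a bounded set, $\Phi_\alpha$ is uniformly Lipschitz on $\cD_\lambda$ and maps it into some $\cD_{\lambda'}$. Second, tilting changes $\log p_{[j]}$ only by $\langle\alpha_j,x_j\rangle$ and a function of $x_{[j-1]}$. Hence
\begin{equation}\label{Invariant}
F_\tau(\Phi_\alpha p)=F_\tau(p)\,.
\end{equation}

\begin{Lemma}\label{Hilbert}
For $p\in\cD_\lambda$ we have $\Delta_\pi(p)\asymp\|F_\pi(p)\|^2$. Moreover, there is a parameter $\theta$ with $\|\theta\|\lesssim1$ and $\|p-q_\theta\|\lesssim\|F_\pi(p)\|$.
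\end{Lemma}

\noindent
Proof: By the chain rule, ${\rm KL}(p\|q_\theta)$ is a sum over prefixes. Fix $A$ and put $g:=\overline{\log p_A}$ and $u:=w_A-g$. The term for $A$ is the mean of $\psi(1)$ with respect to $p_{A\setminus\ell}$, where
\[
\psi(s):=\log E\big(e^{su}\,\big|\,x_{A\setminus\ell}\big)-sE\big(u\,\big|\,x_{A\setminus\ell}\big)
\]
and expectations refer to $p$. The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $u$ under the conditional proportional to $p(x_\ell|x_{A\setminus\ell})e^{su}$. As long as $\|su\|_\infty\lesssim1$, this conditional is comparable to $\mu_\ell$. Since $u$ has $\mu_\ell$-mean zero, the mean of $\psi(s)$ is then $\asymp s^2\|u\|^2$.

Take for $w_A$ the projection of $g$ onto $W_A$. Since $W_A$ is finite-dimensional, $\|w_A\|_\infty\lesssim1$. This gives the upper bound on $\Delta_\pi$. It also gives the last claim, because a conditional density is a Lipschitz function of its bounded centered logarithm.

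For arbitrary $w_A$, finite-dimensionality gives $\|u\|_\infty\lesssim1+\|u\|$. Put $s:=1/(1+\|u\|)$. By convexity $\psi(1)\geq\psi(s)/s$, so the term for $A$ is
\begin{equation}\label{Coercive}
\gtrsim\frac{\|u\|^2}{1+\|u\|}\,.
\end{equation}
This expression increases with $\|u\|$. We have $\|u\|\geq\|Q_A\log p_A\|$, and the latter norm is $\lesssim1$. The lower bound follows. $\Box$

\subsection{From tilts to interventions}

Exponentials, products, partial integrals and logarithms of positive functions are analytic operations on the Banach algebra $C(T)$. Therefore $(\theta,\alpha)\mapsto\log(\Phi_\alpha q_\theta)_A\in C(T)$ is real analytic for every $A$.

The next lemma is the causal part of the argument. For a constant arc, it says that a density whose tilts along $\tau$ all lie in $\cP_\pi$ must itself lie in $\cP_\tau$. The version for arcs keeps track of the size of the error.

\begin{Lemma}\label{Intervene}
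Let $s\mapsto\theta(s)$ be real analytic near $0$, and let $r\geq0$ be an integer. If $F_\pi(\Phi_\alpha q_{\theta(s)})=O(s^r)$ for each $\alpha\in\R^d$, then $F_\tau(q_{\theta(s)})=O(s^r)$.
\end{Lemma}

\noindent
Proof: Choose $o_j\in T_j$ of maximal Euclidean norm. It is the only maximizer of $\langle o_j,\cdot\rangle$ on $T_j$. For $S\subset[n]$ define
\[
(\nabla_Sf)(x):=\sum_{U\subset S}(-1)^{|S\setminus U|}f(x_U,o_{[n]\setminus U})\,.
\]
These are the interaction terms familiar from the Hammersley-Clifford theorem \cite{Besag}. The operator $\nabla_S$ maps $V$ into $V_S$, and it annihilates every function that is independent of some variable in $S$. By M\"obius inversion, a function of $x_{[c]}$ satisfies
\begin{equation}\label{Moebius}
f=\sum_{S\subset[c]}\nabla_Sf\,.
\end{equation}

Let $K^s_j(x):=q_{\theta(s)}(x_j|x_{[j-1]})$ be the conditionals in the order $\tau$. The maps $s\mapsto\log K_j^s\in C(T)$ extend holomorphically to a complex disc around $0$ on which
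\begin{equation}\label{Disc}
\|\log K_j^s-\log K_j^0\|_\infty\leq\frac1{4n}\,.
\end{equation}
We write $[\cdot]_i$ for the $i$th Taylor coefficient at $s=0$. We claim that
\begin{equation}\label{Claim}
\nabla_S[\log K^s_c]_i\in V_S\qquad\hbox{whenever }i<r,\ S\neq\emptyset\hbox{ and }c=\max S\,.
\end{equation}
This implies the lemma. Indeed, apply (\ref{Moebius}) to $[\log K_c^s]_i$. The terms with $c\in S$ lie in $V_{[c]}$ by (\ref{Claim}), and the others do not depend on $x_c$. By (\ref{Kernel}), the $i$th coefficient of $F_\tau(q_{\theta(s)})$ vanishes for all $i<r$.

To prove (\ref{Claim}), let $A$ be the shortest prefix of $\pi$ that contains $S$. Its last element $\ell$ belongs to $S$. For $L>0$ put $\alpha_j:=0$ if $j\in S$ and $\alpha_j:=Lo_j$ otherwise. Let $\mu_j^L$ be the probability measure proportional to $e^{\langle\alpha_j,x_j\rangle}\mu_j$. With respect to $\bigotimes_j\mu_j^L$, the law $\Phi_\alpha q_{\theta(s)}$ and its marginal on $A$ have the densities
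\[
k_L^s(x):=\prod_{j=1}^n\frac{K_j^s(x)}{\int K_j^s\,d\mu_j^L}\,,\qquad
m_L^s(x_A):=\int k_L^s\prod_{j\notin A}d\mu_j^L\,.
\]
The denominators with $j\in S$ equal $1$.

The functions $\log m_L^s$ and $\log(\Phi_\alpha q_{\theta(s)})_A$ differ by an affine function of $x_A$. By the hypothesis and (\ref{Kernel}), for $i<r$ the coefficient $[\log m^s_L]_i$ is the sum of an element of $V_A$ and a function that is independent of $x_\ell$. Since $\ell\in S$, we obtain
\begin{equation}\label{FiniteL}
\nabla_S[\log m_L^s]_i\in V_S\qquad\hbox{for all }L>0\hbox{ and }i<r\,.
\end{equation}

Now let $L\to\infty$. For complex $s$ in the disc, (\ref{Disc}) shows that every numerator and denominator in $k_L^s$ has argument at most $1/(4n)$ in absolute value. Their moduli lie between two positive constants that do not depend on $L$. Hence $k_L^s$ and $m_L^s$ have arguments in $[-1/2,1/2]$ and moduli bounded above and below. So $\log m_L^s$ is holomorphic on the disc and bounded uniformly in $L$.

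For $j\notin S$, the measure $\mu_j^L$ converges weakly to the point mass at $o_j$. The kernels are uniformly continuous on $T$, and all variables outside $A$ are outside $S$. Therefore
\[
\lim_{L\to\infty}m_L^s(x_S,o_{A\setminus S})=\prod_{j\in S}K_j^s(x_S,o_{[n]\setminus S})\,.
\]
For real $s$, the right side is the density of $X_S$ under the hard intervention that sets all other variables to $o$. By Cauchy's formula and bounded convergence, the Taylor coefficients of the logarithms converge as well, pointwise in $x_S$. The finite-dimensional space $V_S$ is closed under pointwise limits. Thus (\ref{FiniteL}) yields
\[
\sum_{j\in S}\nabla_S[\log K_j^s]_i\in V_S\,.
\]
For $j<c$, the kernel $K_j^s$ does not depend on $x_c$, so its term vanishes. This is (\ref{Claim}). $\Box$

\subsection{From orders of vanishing to volumes}

We use two classical facts.

\vspace{0.2cm}
\noindent
{\it Curve selection} \cite{Loj}. If a point $z$ lies in the closure of a semianalytic set $Z$, there is a real analytic arc $\gamma$ with $\gamma(0)=z$ and $\gamma(s)\in Z$ for small $s>0$.

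\vspace{0.2cm}
\noindent
{\it Sublevel sets} \cite{CCW}. If a smooth real function satisfies $|f^{(m)}|\geq c>0$ on an interval, with $m\geq1$, then
\begin{equation}\label{Sublevel}
\vol\{|f|\leq\xi\}\leq C_m(\xi/c)^{1/m}\,.
\end{equation}

The next lemma combines them. Testing inequalities along arcs is a standard device in singularity theory \cite{LT}, and uniform growth bounds for analytic families are studied in \cite{RY}. We give a proof of the form that we need.

\begin{Lemma}\label{Volume}
Let $F(\theta,\alpha)$ and $G(\theta)$ be real analytic maps from $\R^N\times\R^d$ and $\R^N$ into real Hilbert spaces. Assume that for every analytic arc $\theta(s)$ and every $r$,
\[
F(\theta(s),\alpha)=O(s^r)\hbox{ for each }\alpha\in\R^d\quad\Longrightarrow\quad G(\theta(s))=O(s^r)\,.
\]
Then for every closed ball $\Theta\subset\R^N$ and every closed cube $B\subset\R^d$ there are $C,a>0$ such that, for all $\theta\in\Theta$ and $\xi>0$,
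\[
\vol\big\{\alpha\in B\ :\ \|F(\theta,\alpha)\|<\xi\,\|G(\theta)\|\big\}\leq C\xi^a\,.
\]
\end{Lemma}

\noindent
Proof: The real analytic function $h:=\|F\|^2$ extends holomorphically to a neighborhood of $\Theta\times\overline U$, for some bounded connected open set $U\subset{\mathbb C}^d$ containing $B$. Define
\[
u(\theta):=\|G(\theta)\|^4+\int_U|h(\theta,z)|^2\,dz\,,\qquad v(\theta):=\int_Bh(\theta,\alpha)^2\,d\alpha\,,
\]
where $dz$ is Lebesgue measure on ${\mathbb C}^d$. Both functions are real analytic near $\Theta$. We first show that
\begin{equation}\label{uv}
u\leq Cv\quad\hbox{on }\Theta\,.
\end{equation}

Consider an analytic arc with $\theta(0)\in\Theta$. Let $r$ be the first index for which the Taylor coefficient $F_r(\alpha)$ of $F(\theta(s),\alpha)$ is not identically zero in $\alpha$. Being analytic, $F_r$ does not vanish identically on $B$. Hence $v(\theta(s))$ vanishes to order exactly $4r$. The coefficients of $h(\theta(s),z)$ of index less than $2r$ vanish on $B$, and therefore on $U$. Together with the hypothesis on $G$, this shows that $u(\theta(s))$ vanishes to order at least $4r$. If there is no such $r$, then $u$ is zero along the arc. In all cases $u$ vanishes to at least the same order as $v$.

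If (\ref{uv}) failed for every $C$, the semianalytic set
\[
\{(\theta,\zeta)\ :\ \theta\in\Theta,\ u(\theta)>0,\ v(\theta)\leq\zeta u(\theta)\}
\]
would have a limit point with $\zeta=0$. Curve selection would give an arc on which $u$ vanishes to finite order and $v$ to higher order. This contradiction proves (\ref{uv}).

The set in the lemma is empty unless $G(\theta)\neq0$, and then $v(\theta)>0$. By (\ref{uv}), the functions $f_\theta:=h(\theta,\cdot)/\sqrt{v(\theta)}$ are bounded in $L^2(U)$. By Montel's theorem, their closure $\cal F$ under locally uniform convergence on $U$ is compact. Each $f\in\cal F$ is real on $\R^d\cap U$ and has norm $1$ in $L^2(B)$, so it is not zero.

For every $(f,\alpha)\in{\cal F}\times B$, some directional derivative $\partial_e^mf(\alpha)$ with $m\geq0$ is therefore non-zero. The same derivative is bounded away from zero on a ball around $\alpha$, for all members of $\cal F$ near $f$. Finitely many such neighborhoods cover ${\cal F}\times B$. On each ball we apply (\ref{Sublevel}) to the lines parallel to $e$; if $m=0$, small sublevel sets are empty. This gives constants with
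\[
\vol\{\alpha\in B:|f(\alpha)|\leq\zeta\}\leq C\zeta^{a'}\qquad\hbox{for all }f\in{\cal F},\ \zeta>0\,.
\]
Finally, $\|F\|<\xi\|G\|$ implies $f_\theta\leq C\xi^2$ by (\ref{uv}). $\Box$

\vspace{0.3cm}
It remains to pass from arbitrary mechanisms to a finite-dimensional family. The wrong order supplies this family itself.

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{Main}: There are finitely many orders, so we may fix $\pi$. Since $M\geq(2R)^{-d}$, we may assume that $t$ is small. Put $p^\alpha:=\Phi_\alpha p^0$ and $\delta:=\|F_\tau(p^0)\|$. By (\ref{Invariant}) and Lemma~\ref{Hilbert}, $\Delta_\tau(p^\alpha)\asymp\delta^2$ on $[-R,R]^d$. Let
\[
E:=\{\alpha\in[-R,R]^d\ :\ \Delta_\pi(p^\alpha)<t\,\Delta_\tau(p^\alpha)\}\,,
\]
and assume that $E$ contains a point $\alpha^0$. Then $\delta>0$, and $\|F_\pi(p^\alpha)\|\lesssim\sqrt t\,\delta$ on $E$.

By Lemma~\ref{Hilbert} there is a parameter $\theta$ with $\|p^{\alpha^0}-q_\theta\|\lesssim\sqrt t\,\delta$. It lies in a ball $\Theta$ that does not depend on $p^0$. Since $F_\tau$ is Lipschitz and $t$ is small,
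\[
\|F_\tau(q_\theta)\|\geq\delta/2\,.
\]
For $\alpha\in E$ we have $p^\alpha=\Phi_{\alpha-\alpha^0}p^{\alpha^0}$. Since tilting and $F_\pi$ are Lipschitz,
\[
\|F_\pi(\Phi_{\alpha-\alpha^0}q_\theta)\|\lesssim\|F_\pi(p^\alpha)\|+\|p^{\alpha^0}-q_\theta\|\lesssim\sqrt t\,\|F_\tau(q_\theta)\|\,.
\]
Now apply Lemma~\ref{Volume} with $F(\theta,\alpha):=F_\pi(\Phi_\alpha q_\theta)$, $G(\theta):=F_\tau(q_\theta)$ and $B:=[-2R,2R]^d$. Its hypothesis is Lemma~\ref{Intervene}. We get $\vol(E)=\vol(E-\alpha^0)\lesssim t^{a/2}$, and the probability of $E$ is at most $M\vol(E)$. $\Box$

\subsection{Consequences}

Section~3.2 of \cite{JSS} shows that reversing an OR gate raises the polynomial order of the conditionals. The first corollary says that reordering can lower it only by accident. Let $k_\pi(P)$ be the smallest $k\geq1$ such that $P$ has a density of the form (\ref{Model}) with polynomials of degree at most $k$. Put $k_\pi(P):=\infty$ if there is no such $k$.

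\begin{Corollary}[the causal factorization has the lowest order]${}$\\
Let $P^0$ be generated along $\tau$ by arbitrary Markov kernels on compact domains, and let $P^\alpha$ arise from tilting these kernels as in (\ref{Tilt}). Then, for Lebesgue almost every $\alpha\in\R^d$,
\[
k_\tau(P^\alpha)=\min_\pi k_\pi(P^\alpha)\,.
\]
\end{Corollary}

\noindent
Proof: Fix $k$ and $\pi$. If no $P^\alpha$ lies in $\cP_\pi$, there is nothing to show. Otherwise, undoing the tilt shows that $P^0$ has a density $p^0$ in some $\cD_\lambda$. If $F_\tau(p^0)=0$, all $P^\alpha$ lie in $\cP_\tau$ by (\ref{Kernel}) and (\ref{Invariant}). If not, all have positive misfit $\Delta_\tau$. Then Theorem~\ref{Main} with $t\to0$ shows that $\{\alpha:P^\alpha\in\cP_\pi\}$ is a null set in every cube. Take the union over $k$ and $\pi$. $\Box$

\vspace{0.3cm}
The implementation in \cite{JSS} works with finite domains. In that case the misfits can be estimated directly. Let $\hat p$ be the empirical density of $m$ independent observations, and put $\hat\Delta_\pi:=\Delta_\pi(\hat p)$.

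\begin{Corollary}[finite samples]${}$\\
Let $T$ be finite. Under the assumptions of Theorem~\ref{Main}, there are constants $C,a>0$ with the same dependences such that, for every sample size $m$ and every $t>0$,
\[
\Pr\Big(\min_\pi\hat\Delta_\pi+\frac1m<t\,\hat\Delta_\tau\Big)\leq CMt^a\,.
\]
The probability refers to both $\alpha$ and the sample.
\end{Corollary}

\noindent
Proof: Assume that $t$ is small. We have $\hat\Delta_\tau\leq{\rm KL}(\hat p\|1)\leq C_0$ for a constant $C_0$, so the event is empty unless $m>1/(C_0t)$. Put $e:=\|\hat p-p\|$. By Markov's inequality, $e^2\leq t^{-1/3}/m$ except with probability $\lesssim t^{1/3}$. In that case $e^2\leq C_0t^{2/3}$, so $\log\hat p$ is bounded. Lemma~\ref{Hilbert} and the Lipschitz property then give $\hat\Delta_\tau\lesssim\Delta_\tau(p)+e^2$ and $\Delta_\pi(p)\lesssim\hat\Delta_\pi+e^2$.

Outside the event of Theorem~\ref{Main} with $t^{1/3}$ in place of $t$, we have $\Delta_\tau(p)\leq t^{-1/3}\Delta_\pi(p)$ for all $\pi$. Together these bounds yield $\hat\Delta_\tau\lesssim t^{-2/3}(\hat\Delta_\pi+1/m)$ for all $\pi$. For small $t$ this excludes the event. $\Box$

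\vspace{0.3cm}
Finally we express the result in terms of algorithmic information, as \cite{JSS} does for exact fits. Rescale $[-R,R]^d$ to the unit cube and encode $\alpha$ by interleaving the binary digits of its coordinates. Let $K^O$ denote prefix complexity relative to an oracle $O$ that specifies $T,\mu,R$, a basis of $V$, and $p^0$.

\begin{Corollary}[a small ratio makes the linear terms compressible]${}$\\
Let $T$ be finite and $p^0\in\cD_\lambda$. There are constants $C,a>0$, independent of $p^0$, with the following property. If $\alpha\in[-R,R]^d$ and $\rho_\tau(\Phi_\alpha p^0)<2^{-i}$ for an integer $i\geq1$, then some initial segment $y$ of the code of $\alpha$ satisfies
\[
K^O(y)\leq|y|-ai+2\log_2i+C\,.
\]
\end{Corollary}

\noindent
Proof: By (\ref{Coercive}), the infimum defining $\Delta_\pi(\Phi_\alpha p^0)$ may be restricted to a fixed ball. It is therefore computable from $\alpha$ and $O$. Hence the sets
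\[
U_i:=\Big\{\alpha\ :\ \min_\pi\Delta_\pi(\Phi_\alpha p^0)<2^{-i}\Delta_\tau(\Phi_\alpha p^0)\Big\}
\]
are uniformly effectively open relative to $O$. By Theorem~\ref{Main} their measures are $O(2^{-ai})$, where $a$ may be taken rational. Enumerate each $U_i$ as a disjoint union of cylinders $y$, and request for each of them a description of length $|y|-\lceil ai-2\log_2i\rceil+C$. For large $C$, the total Kraft weight of these requests is at most $1$. The Kraft-Chaitin theorem \cite{DH} then provides descriptions of these lengths, up to an additive constant. $\Box$

\section{Discussion and limits of the justification}

The argument for faithfulness in \cite{Meek} shows that a conditional independence not implied by the causal graph requires tuned parameters. Theorem~\ref{Main} is a counterpart for the shape of conditionals. Simplicity that is not already present in the causal mechanisms requires tuning too, and the ratio of misfits measures how much. In practice, a likelihood gap between two orders should be compared with what the better order leaves unexplained.

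{\it The rate is polynomial.} Suppose that some $q$ lies in $\cP_\pi$ but not in $\cP_\tau$, and take $p^0=q$. Then $\Delta_\pi(\Phi_\alpha q)\lesssim|\alpha|^2$, while $\Delta_\tau$ stays bounded below. For uniform $\alpha$, the probability in Theorem~\ref{Main} is thus at least a constant times $t^{d/2}$ for small $t$. We have not determined the best exponent in general. Our constants come from compactness arguments and may depend badly on $n$.

{\it The bound on the log-density cannot be dropped.} Let $Y\in\{0,\dots,4\}$ cause $X\in\{0,1\}$, and use second order models. Let $p^0$ put mass $(1-\eta)/2$ on each of $(x,y)=(0,1)$ and $(1,3)$, and spread the remaining mass uniformly. As $\eta\to0$, the tilts of $p^0$ concentrate on these two points, uniformly for bounded $\alpha$. The wrong order fits arbitrarily well, by means of $q(y|x)\propto e^{-\beta(y-1-2x)^2}$ with large $\beta$. The causal order does not, because every second order marginal of $Y$ satisfies $q(3)q(1)^3=q(0)q(2)^3$. Hence the ratio tends to zero for all $\alpha$. The reason is that a bias hardly affects an almost deterministic mechanism. This is also why Theorem~\ref{Pair}(b) assumes overlap.

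{\it What is not covered.} We have excluded hidden common causes, and we have treated unbounded domains only in Section~\ref{Special}. For continuous variables our statements concern the population distribution. Estimating its misfits would need further regularity assumptions.

\section{Appendix}

We prove Lemma~\ref{NonGauss}. Distances are in total variation.

\subsection{Expansion for weak coupling}

Let $g(a)$ be one of the functions $-\Lambda(c+a)$ or $\Lambda(c+a)-\Lambda(c'+a)$. Then $|g'|\leq1$ and $|g''|\leq1/4$, and the third and fourth derivatives are bounded. For $|w|\leq1$, let $r$ be the density proportional to $\phi(y)e^{g(wy)}$.

Write $g(wy)-g(0)=P(y)+Z(y)$, where $P$ is the Taylor polynomial of degree two. Then $Z=g'''(0)w^3y^3/6+O(w^4y^4)$ and $Z=O(|wy|^3)$. Both $e^P$ and $e^{P+Z}$ are at most $e^{|y|+y^2/8}$. Hence $\phi e^{P+Z}=\phi e^P(1+g'''(0)w^3y^3/6)+O(w^4)$ in $L^1$. Write $y^3=H_3(y)+3y$ and absorb the linear term into the mean of the Gaussian. After normalizing we obtain
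\begin{equation}\label{Expand}
r=\phi_w+\frac{g'''(0)}6\,w^3H_3\,\phi+O(w^4)\quad\hbox{in }L^1\,,
\end{equation}
where $\phi_w$ is a Gaussian density with $\|\phi_w-\phi\|_1=O(w)$.

Let $\hat r$ be the characteristic function of $r$, and put
\[
\Gamma(r):={\rm Im}\Big(\hat r(2)\,\overline{\hat r(1)}^{\,2}\Big)\,.
\]
This functional vanishes on $\cN$ and is $3$-Lipschitz in $L^1$. Thus $|\Gamma(r)|\leq6\,\dist(r,\cN)$. The Fourier transform of $H_3\phi$ at $\zeta$ is $(i\zeta)^3e^{-\zeta^2/2}$, so (\ref{Expand}) gives
\begin{equation}\label{Gamma}
\Gamma(r)=-e^{-3}g'''(0)\,w^3+O(w^4)\,.
\end{equation}

\subsection{Small $w$}

For $w\leq1$, the parameters $c$ and $c+u$ range over a compact interval. The function $\Gamma(r_{w,c,c'})$ is smooth in $(w,c,c')$, by differentiation under the integral. By (\ref{Gamma}), the quotient $\Gamma(r_{w,c,c'})/w^3$ extends smoothly to $w=0$, with value $-e^{-3}(\sigma''(c)-\sigma''(c'))$.

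The derivatives
\[
\sigma'''=\sigma'(1-6\sigma')\qquad\hbox{and}\qquad\sigma''''=\sigma''(1-12\sigma')
\]
have no common zero. So the range of $c+u$ splits into finitely many intervals, on each of which one of them is bounded away from zero. There is therefore a $w_0>0$ such that, for $w\leq w_0$, the first or the second $u$-derivative of $\Gamma(r_u)/w^3$ is bounded away from zero on each of these intervals. Now (\ref{Sublevel}) proves the lemma for $w\leq w_0$.

\subsection{Large $w$}

Let $w\geq w_0$. Both families have the form $r_u\propto\phi\,(1+vh)$. In the first, $v=e^u-1$ and $h(y)=\sigma(wy+c)$. In the second, $v=e^{-u}-1$ and $h(y)=\sigma(wy+c+u)$. The functions $h$ are sigmoids with slope at least $w_0$ whose midpoints lie in a bounded interval. Together with the limiting step functions, they lie in a compact subset of $L^1(\phi)$ that contains no constant.

We claim that $\dist(r_u,\cN)\geq|v|/C$. This implies the lemma, since $|v|$ is comparable to $|u|$. Suppose the claim fails. Then there is a sequence with $v_i\neq0$, $v_i\to v$, $h_i\to h$, and $\dist(r_i,\cN)=o(|v_i|)$.

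If $v\neq0$, the density proportional to $\phi(1+vh)$ is Gaussian. Its ratio to $\phi$ is bounded above and below, so it equals $\phi$. Thus $h$ is constant, a contradiction.

If $v=0$, choose Gaussians $\phi_i$ at distance $o(|v_i|)$ from $r_i$. They are at distance $O(|v_i|)$ from $\phi$, so their means and variances differ from $0$ and $1$ by $O(|v_i|)$. Along a subsequence, $(\phi_i-\phi)/v_i$ converges in $L^1$ to $\phi$ times a polynomial. The limit also equals that of $(r_i-\phi)/v_i$, which is $\phi\,(h-\int h\phi)$. Hence $h$ is a bounded polynomial and thus constant, again a contradiction. $\Box$

\end{document}
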